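# Sharp Convergence Rates of Non-overlapping Domain Decomposition Methods for Dual Total Variation Based Image Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequential and parallel non-overlapping domain decomposition methods of Hintermüller and Langer for the pre-dual anisotropic total variation problem in two dimensions, with rectangular subdomains and exact local solves. Fix the decomposition, start from zero, and let the data be bounded in $BV$ uniformly in the mesh size $h$. We prove that the energy error after $k$ iterations is $O((hk)^{-2})$, which is the square of the previously known bound. For an accelerated variant we obtain $O((hk^2)^{-2})$, again the square of the known accelerated bound. Examples with two subdomains and suitable initial guesses attain both orders in explicit ranges of $k$. They also show that the improvement is impossible for data which are merely bounded.

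**Keywords** Domain decomposition · Total bounded variation · Pre-dual · Maximum principle · Error bound · Convergence rate

## 1 Introduction

The model of Rudin, Osher and Fatemi [17] restores an image $f$ on $\Omega=(0,1)^2$ by balancing a quadratic data term against the total variation. Its anisotropic form is

$$\min_{u\in BV(\Omega)}\ \frac12\int_\Omega|u-f|^2\,dx+\alpha\int_\Omega\big(|D_1u|+|D_2u|\big),\qquad\alpha>0. \tag{1}$$

Large images call for solvers which work on subdomains. Since the total variation is neither smooth nor additive, Hintermüller and Langer [7] decompose the pre-dual problem

$$\min\ \tfrac12\|\operatorname{div}\mathbf p+f\|^2\quad\text{over }\mathbf p\in H_0(\operatorname{div},\Omega)\quad\text{s.t. }|p^1|\le\alpha,\ |p^2|\le\alpha . \tag{2}$$

For a finite difference discretization they introduce a sequential and a parallel non-overlapping method. Their main theorem states that the iterates have an accumulation point which solves the discrete problem.

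Rates were obtained later. For overlapping subdomains we refer to [4,6,15]. Without overlap, Lee and Park [10] proved an $O(1/k)$ energy estimate for the parallel method and observed that block coordinate descent theory gives the same order for the sequential one. They also designed an accelerated method of order $O(1/k^2)$. They work with the Euclidean constraint, but their arguments apply to (2). Their constants grow with the number of interface pixels, so for a fixed decomposition and mesh size $h$ the bounds read $O(1/(hk))$ and $O(1/(hk^2))$. The order $O(1/k^2)$ is also reached by the interface method of Lee, Park and Park [9]. On a fixed mesh, methods of this type eventually converge linearly [5,12,13,14], with constants that deteriorate as the mesh is refined.

In the present paper we show that the unchanged algorithms of [7] are faster than these estimates indicate. Let $\Omega$ be divided into $D_1\times D_2$ rectangles, let the local problems be solved exactly, and start from zero. Then the energy error $\varepsilon_k$ of the sequential method, and of the parallel method with relaxation parameter $1/2$, satisfies

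$$\varepsilon_k\le C\Big(\frac{\|f\|+\Lambda/h}{k}\Big)^2,\qquad \Lambda\le(D_1+D_2-2)\big(\mathrm{TV}(f)+8\alpha\max\{D_1,D_2\}\big).$$

Here $C$ is an absolute constant and $\mathrm{TV}(f)$ is the discrete total variation of the data. For a variant of the method in [9] we get the same estimate with $k^2$ in place of $k$. For a fixed decomposition and data bounded in $BV$, the iteration counts for an energy error $\varepsilon$ improve as follows.

| | known bound | this paper |
|---|---|---|
| methods of [7] | $h^{-1}\varepsilon^{-1}$ | $h^{-1}\varepsilon^{-1/2}$ |
| accelerated methods | $h^{-1/2}\varepsilon^{-1/2}$ | $h^{-1/2}\varepsilon^{-1/4}$ |

For the methods of [7] our estimate is sharp in the worst case for $h^{-1}\lesssim k\lesssim h^{-3}$. In particular, eventual linear convergence cannot improve it in this range.

The proof has two ingredients which, to our knowledge, are new. The first is a maximum principle which keeps the variation of the flux along the interfaces bounded during the iteration. It is in the spirit of the Lewy–Stampacchia inequality [11] and of the fact that one-dimensional total variation regularization does not enlarge jumps [3]; see [8] for related properties of (1). The second is a mesh-independent error bound for such fluxes. Flow arguments yield mesh-dependent error bounds in [5,12], and we remove this dependence by using the maximum principle. The passage from error bounds to rates is standard [2,16].

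Section 2 fixes the notation. Section 3 treats the sequential and the parallel method, Section 4 the accelerated one. Section 5 contains the worst-case examples.

## 2 Notations

From now on $\Omega=\{1,\dots,N\}^2$, $h=1/N$, $\langle u,w\rangle=h^2\sum_{i,j}u_{i,j}w_{i,j}$ and $\|u\|^2=\langle u,u\rangle$. We regard $p^1_{i,j}$ as a value on the horizontal edge from $(i,j)$ to $(i+1,j)$, and $p^2_{i,j}$ as a value on the vertical edge from $(i,j)$ to $(i,j+1)$. With $p^1_{0,j}=p^1_{N,j}=p^2_{i,0}=p^2_{i,N}=0$ we set

$$(\operatorname{div}\mathbf p)_{i,j}=h^{-1}\big(p^1_{i,j}-p^1_{i-1,j}+p^2_{i,j}-p^2_{i,j-1}\big).$$

Further, $\mathrm{TV}(f)=h\sum|f(x)-f(y)|$, where the sum runs over all edges $\{x,y\}$.

Let $K$ be the set of fields with all entries in $[-\alpha,\alpha]$, and let $u(\mathbf p)=f+\operatorname{div}\mathbf p$. The discrete problem is

$$\min\ J(\mathbf p):=\tfrac12\|u(\mathbf p)\|^2\quad\text{over }\mathbf p\in K. \tag{3}$$

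We denote its value by $J^*$ and write $\varepsilon(\mathbf p)=J(\mathbf p)-J^*$. All solutions $\mathbf p^*$ give the same restored image $u^*=u(\mathbf p^*)$.

An edge from $x$ to $y$ is *optimal* for $\mathbf p\in K$ if $J$ cannot be decreased in $K$ by changing $\mathbf p$ on this edge alone. This means that $\mathbf p=\alpha$ on the edge if $u(y)>u(x)$, and $\mathbf p=-\alpha$ if $u(y)<u(x)$, where $u=u(\mathbf p)$.

Given integers $0=a_0<\dots<a_{D_1}=N$ and $0=b_0<\dots<b_{D_2}=N$, the subdomains $\Omega_1,\dots,\Omega_D$, $D=D_1D_2\ge2$, are the rectangles $(a_{r-1},a_r]\times(b_{t-1},b_t]$ in any order. As in [7], $V_s$ is the space of fields whose entries vanish for $(i,j)\notin\Omega_s$. Every field splits uniquely as $\mathbf v=\sum_s\mathbf v_s$ with $\mathbf v_s\in V_s$.

We call $a_1,\dots,a_{D_1-1}$ the *interface columns*. The set of edges joining different subdomains is $\Gamma$, and $\mathbf v_\Gamma$ is the restriction of $\mathbf v$ to $\Gamma$. We use

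$$\|g\|_\Gamma^2=h\sum_{e\in\Gamma}g(e)^2,\qquad|\mathbf v|_*^2=\sum_{s=1}^D\|\operatorname{div}\mathbf v_s\|^2 .$$

For $g\in\mathbb R^\Gamma$, let $E(g)$ be the minimum of $J$ over all fields with $\mathbf p_\Gamma=g$ and entries in $[-\alpha,\alpha]$ off $\Gamma$.

## 3 Non-overlapping Domain Decomposition of the (Pre-)Dual Problem

For $D=2$ the following scheme is Algorithm 1 of [7].

**Algorithm 1**

- Initialize: $\mathbf p^{(0)}\in K$.
- Iterate: For $k=0,1,\dots$ set $\mathbf p^{(k,0)}=\mathbf p^{(k)}$, choose successively
$$\mathbf p^{(k,s)}\in\arg\min\{J(\mathbf p):\mathbf p\in K\cap(\mathbf p^{(k,s-1)}+V_s)\},\qquad s=1,\dots,D,$$
and set $\mathbf p^{(k+1)}=\mathbf p^{(k,D)}$.

We write $u^{(k)}=u(\mathbf p^{(k)})$, $g^{(k)}=\mathbf p^{(k)}_\Gamma$ and $\varepsilon_k=\varepsilon(\mathbf p^{(k)})$, and begin with some elementary facts.

**Proposition 1** *Let $\mathbf p\in K$, let $\mathbf p^*$ solve (3), and let $\mathbf v,\mathbf w$ be fields. Then*

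(i) $\frac12\|u(\mathbf p)-u^*\|^2\le\varepsilon(\mathbf p)\le\langle u(\mathbf p),\operatorname{div}(\mathbf p-\mathbf p^*)\rangle$;

(ii) $\sum_{s,t}|\langle\operatorname{div}\mathbf v_s,\operatorname{div}\mathbf w_t\rangle|\le3|\mathbf v|_*|\mathbf w|_*$;

(iii) $h^{-1}\|\mathbf v_\Gamma\|_\Gamma^2\le|\mathbf v|_*^2\le3\|\operatorname{div}\mathbf v\|^2+4h^{-1}\|\mathbf v_\Gamma\|_\Gamma^2$.

*Proof* Assertion (i) follows from the optimality of $\mathbf p^*$ and the convexity of $J$.

At a pixel $(i,j)$, let $\beta_1=v^1_{i-1,j}/h$ and $\beta_2=v^2_{i,j-1}/h$ if the respective edge lies in $\Gamma$, and let these numbers be zero otherwise. At most three of the functions $\operatorname{div}\mathbf v_s$ are nonzero at this pixel. Their values are $\operatorname{div}\mathbf v+\beta_1+\beta_2$, $-\beta_1$ and $-\beta_2$. The Cauchy–Schwarz inequality and summation give (ii) and (iii). ∎

Next we introduce the quantities that obey a maximum principle. Fix a pair of rows $j,j+1$ and write $w_i'=w_{i,j+1}-w_{i,j}$ for any grid function $w$. With $u=u(\mathbf p)$, define

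$$F_i=h\sum_{l=1}^if'_l,\qquad Z_i=F_i+(p^1)'_i\quad(0\le i\le N),\qquad Y_a=Z_a+hu'_{a+1},$$

where $a$ is an interface column. The dependence on $j$ is suppressed. We have $Z_0=F_0$, $Z_N=F_N$ and

$$hu_i'=Z_i-Z_{i-1}+p^2_{i,j+1}-2p^2_{i,j}+p^2_{i,j-1}. \tag{4}$$

We call $j\in\{1,\dots,N-1\}$ *regular* if $j\notin\{b_t,b_t+1\}$ for $1\le t<D_2$. For regular $j$, the quantity $Z_a$ depends only on the unknowns of the subdomain containing $(a,j)$. By (4), $Y_a$ depends only on those of the subdomain containing $(a+1,j)$.

For regular $j$, let $I_j$ be the smallest closed interval containing $F_0,\dots,F_N$ and all values $Z_a,Y_a$ of the initial field $\mathbf p^{(0)}$. Put $\mu_j=|I_j|$ for regular $j$ and $\mu_j=4\alpha$ otherwise, and let

$$M_1=\alpha+\sum_{j=1}^{N-1}\mu_j .$$

Exchanging the two coordinates gives the corresponding objects for the horizontal interfaces, in particular a number $M_2$. We set

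$$\Lambda=(D_1-1)M_1+(D_2-1)M_2,\qquad B=6\sqrt{\varepsilon_0}+2400\,\Lambda/h .$$

If $\mathbf p^{(0)}=\mathbf 0$, its values are $Z_a=F_a$ and $Y_a=F_{a+1}$. Then $|I_j|\le h\sum_i|f_i'|$, and hence

$$M_1\le\alpha+\mathrm{TV}(f)+8\alpha(D_2-1),\qquad M_2\le\alpha+\mathrm{TV}(f)+8\alpha(D_1-1). \tag{5}$$

Let $\mathcal A$ be the set of $\mathbf p\in K$ such that $Z_a,Y_a\in I_j$ for all interface columns $a$ and regular $j$, and such that the same holds with the coordinates exchanged. Let $\mathcal G$ be the set of $g\in[-\alpha,\alpha]^\Gamma$ which satisfy these conditions on $Z_a$, in both directions. The set $\mathcal G$ is compact and convex. Moreover, $\mathbf p^{(0)}\in\mathcal A$, and $\mathbf p\in\mathcal A$ implies $\mathbf p_\Gamma\in\mathcal G$.

**Proposition 2** *If $\mathbf p\in\mathcal A$, then every minimizer of $J$ over $K\cap(\mathbf p+V_s)$ belongs to $\mathcal A$.*

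*Proof* We first record two facts which hold for any field in $K$.

Suppose that the vertical edge at $(i,j)$ is optimal. If $u_i'>0$, then $p^2_{i,j}=\alpha$, so the second difference in (4) is nonpositive. The case $u'_i<0$ is symmetric. Therefore

$$hu_i'\ \text{ lies between }\ 0\ \text{ and }\ Z_i-Z_{i-1}. \tag{6}$$

Suppose that the horizontal edges at $(i,j)$ and $(i,j+1)$ are optimal and $Z_i>F_i$. Then $p^1_{i,j+1}>-\alpha$ and $p^1_{i,j}<\alpha$, so $u_{i+1,j+1}\ge u_{i,j+1}$ and $u_{i+1,j}\le u_{i,j}$. Thus

$$Z_i>F_i\quad\Longrightarrow\quad u'_{i+1}\ge u_i'. \tag{7}$$

Now let $\Omega_s$ consist of the columns $c+1,\dots,a$, let $j$ be a regular row of $\Omega_s$, and put $z=\max I_j$. Among the constrained quantities of this row pair, the minimization changes only $Z_a$ (if $a<N$) and $Y_c$ (if $c>0$). In particular $Z_c\le z$, and $Y_a\le z$ if $a<N$. At the minimizer, (6) holds for $c<i\le a$, and so does (7) provided $i<N$.

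Assume that $Z_a>z$. Then $a<N$ and $hu'_{a+1}=Y_a-Z_a<0$. By (7) we get $u_a'<0$, and by (6) we get $Z_{a-1}>Z_a>z$. Repeating this step leads to $Z_c>z$, a contradiction.

Assume that $c>0$ and $Y_c>z$. Then $u'_{c+1}>0$, and (6) gives $Z_{c+1}\ge Y_c>z$. Applying (7) and (6) alternately, we find $u_i'>0$ and $Z_i>z$ for all $c<i\le a$. But $Z_a>z$ has just been excluded.

The lower bounds follow by changing the signs of $f$ and $\mathbf p$. The remaining conditions follow by exchanging the coordinates. ∎

Inside the subdomains the minimizers are not unique, and they need not satisfy any such bound. The next result selects fields which do. Let

$$\mathcal R=\{\mathbf p\in K:\ Z_i\in I_j\ \text{ for all }0\le i\le N\text{ and all regular }j\}.$$

The restrictions to $\Gamma$ of the solutions of (3) form a compact convex set. We write $g^*$ for the projection of $g$ onto this set with respect to $\|\cdot\|_\Gamma$.

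**Proposition 3** *Let $g\in\mathcal G$. Then there are $\mathbf p,\mathbf p^*\in\mathcal R$ such that $\mathbf p_\Gamma=g$, $J(\mathbf p)=E(g)$, $\mathbf p^*_\Gamma=g^*$, and $\mathbf p^*$ solves (3). Moreover, $g^*\in\mathcal G$.*

*Proof* For $\eta,\delta>0$, minimize over $K$ the functional

$$J(\mathbf p)+\frac\eta2\|\mathbf p_\Gamma-g\|_\Gamma^2+\frac{\delta h}2\sum_{\text{horizontal }e\notin\Gamma}\mathbf p(e)^2 .$$

We claim that every minimizer lies in $\mathcal R$. Let $j$ be regular. The vertical edges between rows $j$ and $j+1$ carry no penalty, so (6) holds for all $i$.

Let $\bar p=g$ and $\omega_i=\eta$ in the interface columns, and $\bar p=0$ and $\omega_i=\delta$ in the other columns. Then $F_i+\bar p_i'\in I_j$ for every $i$.

Suppose that $Z$ attains its maximum at $i$ and $Z_i>\max I_j$. Then $0<i<N$, $(p^1)_i'>0$ and $(p^1-\bar p)_i'>0$. The entry $p^1_{i,j+1}$ can be decreased within $K$, and $p^1_{i,j}$ can be increased. Subtracting the two optimality conditions gives

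$$u'_{i+1}-u'_i\ge\omega_i(p^1-\bar p)_i'>0 .$$

On the other hand, (6) and the maximality of $Z_i$ give $u_i'\ge0\ge u'_{i+1}$. This contradiction, together with its counterpart for $\min I_j$, proves the claim.

Since $\mathcal R$ is compact, letting $\delta\to0$ yields a minimizer $\mathbf p_\eta\in\mathcal R$ of $J(\mathbf p)+\frac\eta2\|\mathbf p_\Gamma-g\|^2_\Gamma$ over $K$. For every solution $\mathbf q$ of (3) it satisfies

$$J(\mathbf p_\eta)+\frac\eta2\|(\mathbf p_\eta)_\Gamma-g\|_\Gamma^2\le\min\Big\{E(g),\ J^*+\frac\eta2\|\mathbf q_\Gamma-g\|_\Gamma^2\Big\}.$$

Hence accumulation points for $\eta\to\infty$ and $\eta\to0$ provide $\mathbf p$ and $\mathbf p^*$, respectively.

In particular, $g^*$ satisfies the conditions of $\mathcal G$ on the vertical interfaces. Exchanging the coordinates leaves $g^*$ unchanged and gives the other conditions. ∎

We now view a field $\mathbf v$ as a flow. An edge with $\mathbf v>0$ is directed towards increasing coordinates, an edge with $\mathbf v<0$ is directed the opposite way, and each carries the amount $|\mathbf v|$. The net outflow of a pixel is $h\operatorname{div}\mathbf v$. A flow with small divergence and no cycles may still spiral through an interface many times. The following estimate shows that regularity limits this effect.

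**Proposition 4** *Let $a$ be an interface column and let $\mathbf v$ satisfy*

$$|v^1_{a,j}|\le2\alpha,\qquad|v^1_{i,j+1}-v^1_{i,j}|\le\mu_j\qquad\text{for all }i,j.$$

*Assume that no directed cycle of $\mathbf v$ contains an edge from column $a$ to column $a+1$, or conversely. Then*

$$h\sum_j|v^1_{a,j}|^2\le408\,M_1\|\operatorname{div}\mathbf v\| .$$

*Proof* Put $m=\frac h2\sum_\Omega|\operatorname{div}\mathbf v|$, so that $hm\le\frac12\|\operatorname{div}\mathbf v\|$. Since $\operatorname{div}\mathbf v$ sums to zero, the net outflow of any set of pixels is at most $m$.

Number the strongly connected components of the directed graph in a topological order, and let $\varphi(x)$ be the number of the component of $x$. Then $\varphi$ is nondecreasing along directed edges. It increases strictly along those between columns $a$ and $a+1$. For every $t$, no flow enters $\{\varphi\le t\}$, and so

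$$\text{the edges from }\{\varphi\le t\}\text{ to }\{\varphi>t\}\text{ carry at most }m\text{ in total.} \tag{8}$$

*Step 1.* Let $R$ be a set of $n$ consecutive rows with first row $j_0$, and let $\theta=|v^1_{a,j_0}|$. We show that

$$\sum_{j:\ j,j+1\in R}\mu_j\le\frac\theta8\quad\Longrightarrow\quad n\theta\le80\,m . \tag{9}$$

The assumptions are invariant under $\mathbf v\mapsto-\mathbf v$, so we may suppose that $v^1_{a,j_0}=\theta>0$. Let $c<a$ be the largest index with $v^1_{c,j_0}\le\theta/2$. It exists because $v^1_{0,j_0}=0$. For all $j\in R$ we then have

$$v^1_{a,j}\ge\tfrac78\theta,\qquad v^1_{c,j}\le\tfrac58\theta,\qquad v^1_{i,j}>\tfrac38\theta\quad(c<i\le a). \tag{10}$$

In particular, $\varphi(i,j)$ is nondecreasing in $i$ for $c<i\le a+1$.

Sort the $n$ numbers $\varphi(a,j)$, $j\in R$, in increasing order. Let $t_1$ and $t_2$ be those in positions $\lceil n/3\rceil$ and $\lceil2n/3\rceil$. They divide the pixels into three classes,

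$$\{\varphi\le t_1\},\qquad\{t_1<\varphi\le t_2\},\qquad\{\varphi>t_2\}.$$

Call $j\in R$ *bad* if $\varphi(c+1,j)\le t<\varphi(a+1,j)$ for some $t\in\{t_1,t_2\}$, and *good* otherwise. By (8) and (10), the number $b$ of bad rows satisfies

$$b\theta\le\tfrac{16}3\,m . \tag{11}$$

In a good row, the pixels in columns $c+1,\dots,a$ belong to a single class, which we call the class of the row.

Each of the three conditions $\varphi(a,j)\le t_1$, $\ t_1\le\varphi(a,j)\le t_2$ and $\varphi(a,j)\ge t_2$ holds for at least $n/3$ rows. Rows with $\varphi(a,j)\in\{t_1,t_2\}$ are bad, because $\varphi(a,j)<\varphi(a+1,j)$. Hence every class contains at least $n/3-b$ good rows.

If $n\le3b$, then (11) gives $n\theta\le16m$. Otherwise, let $j_1$ and $j_2$ be the first and the last good row, and choose a class $A$ to which neither of them belongs. Put

$$Q=\{c+1,\dots,a\}\times\{j_1,\dots,j_2\}.$$

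We estimate the net outflow of $A\cap Q$ from below. This set does not meet rows $j_1$ and $j_2$, so it exchanges no flow through the top or the bottom of $Q$. Its inflow from $Q\setminus A$ comes from lower classes, and is at most $m$ by (8). It remains to consider the two sides of $Q$. By (10), each good row of class $A$ contributes at least $\theta/4$ there, and each bad row contributes at least $-5\theta/8$. The other rows contribute nothing. Consequently

$$m\ge\Big(\frac n3-b\Big)\frac\theta4-\frac58b\theta-m .$$

With (11) this gives $n\theta/12\le2m+\frac78b\theta\le\frac{20}3m$, which is (9).

*Step 2.* Starting from $j_0=1$, divide the rows successively into intervals $R$, each as long as the hypothesis of (9) permits. Let $\theta_R$ be the corresponding value of $\theta$. On $R$ we have $|v^1_{a,j}|\le\frac98\theta_R$, so (9) gives

$$\sum_{j\in R}|v^1_{a,j}|^2\le102\,m\,\theta_R .$$

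For every interval except the last, maximality implies $\theta_R<8\sum_{j\in R}\mu_j$. For the last one, $\theta_R\le2\alpha$. Thus $\sum_R\theta_R\le8M_1$, and the assertion follows from $hm\le\frac12\|\operatorname{div}\mathbf v\|$. ∎

The last two propositions combine into an error bound whose constant involves the mesh only through $\Lambda$.

**Proposition 5** *For every $g\in\mathcal G$,*

$$\|g-g^*\|_\Gamma^2\le600\,\Lambda\,\big(E(g)-J^*\big)^{1/2}. \tag{12}$$

*For every $\mathbf p\in\mathcal A$ with $\varepsilon(\mathbf p)\le\varepsilon_0$ there is a solution $\mathbf p^*$ of (3) with*

$$|\mathbf p-\mathbf p^*|_*^2\le B\,\varepsilon(\mathbf p)^{1/2}. \tag{13}$$

*Proof* Take the two fields of Proposition 3 and let $\mathbf v=\mathbf p-\mathbf p^*$. Both lie in $\mathcal R$, so $\mathbf v$ satisfies the inequalities required in Proposition 4.

Suppose that a directed cycle of $\mathbf v$ contains an edge of $\Gamma$. Add a small circulation along this cycle to $\mathbf p^*$. The divergence does not change, and each affected entry moves towards the corresponding entry of $\mathbf p$. We obtain a solution of (3) whose restriction to $\Gamma$ is closer to $g$ than $g^*$, which is impossible.

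Hence Proposition 4 applies to every interface column. By Proposition 1(i), $\|\operatorname{div}\mathbf v\|^2\le2(E(g)-J^*)$. The vertical interfaces therefore contribute at most $600(D_1-1)M_1(E(g)-J^*)^{1/2}$ to $\|g-g^*\|^2_\Gamma$. The horizontal interfaces are treated by exchanging the coordinates. This may change $\mathbf p$ and $\mathbf p^*$, but not $g$ and $g^*$. This proves (12).

Now let $\mathbf p\in\mathcal A$ and $g=\mathbf p_\Gamma$, and take a solution with $\mathbf p^*_\Gamma=g^*$. Since $E(g)\le J(\mathbf p)$, Proposition 1(i), (iii) and (12) give

$$|\mathbf p-\mathbf p^*|_*^2\le6\,\varepsilon(\mathbf p)+2400\,\Lambda h^{-1}\varepsilon(\mathbf p)^{1/2},$$

and (13) follows. ∎

We can now state the main result.

**Theorem 1** *For every $\mathbf p^{(0)}\in K$ and $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\frac12\|u^{(k)}-u^*\|^2\le J(\mathbf p^{(k)})-J^*\le\Big(\frac{102\,B}{k}\Big)^2,\qquad B=6\sqrt{\varepsilon_0}+\frac{2400\,\Lambda}h .$$

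*Every accumulation point of $(\mathbf p^{(k)})_k$ solves (3). The whole sequence $(g^{(k)})_k$ converges to a limit $g^{(\infty)}$, and $\|g^{(k)}-g^{(\infty)}\|_\Gamma\le500\,B\,(h/k)^{1/2}$.*

*Proof* By Proposition 2, all iterates lie in $\mathcal A$. Let $\mathbf d=\mathbf p^{(k+1)}-\mathbf p^{(k)}$. By optimality, the $s$-th local step decreases $J$ by at least $\frac12\|\operatorname{div}\mathbf d_s\|^2$. Hence

$$\varepsilon_k-\varepsilon_{k+1}\ge\tfrac12|\mathbf p^{(k+1)}-\mathbf p^{(k)}|_*^2 . \tag{14}$$

Choose $\mathbf p^*$ for $\mathbf p^{(k+1)}$ according to (13), and put $\mathbf v=\mathbf p^{(k+1)}-\mathbf p^*$. Local optimality gives $\langle u(\mathbf p^{(k,s)}),\operatorname{div}\mathbf v_s\rangle\le0$. By Proposition 1(i) and (ii),

$$\varepsilon_{k+1}\le\sum_s\langle u^{(k+1)}-u(\mathbf p^{(k,s)}),\operatorname{div}\mathbf v_s\rangle=\sum_{s<t}\langle\operatorname{div}\mathbf d_t,\operatorname{div}\mathbf v_s\rangle\le3|\mathbf d|_*|\mathbf v|_* .$$

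Together with (13) and (14), this yields

$$\varepsilon_k-\varepsilon_{k+1}\ge\frac{\varepsilon_{k+1}^{3/2}}{18B}.$$

We may assume that $\varepsilon_{k+1}>0$. If $\varepsilon_k\le2\varepsilon_{k+1}$, the convexity of $t\mapsto t^{-1/2}$ gives

$$\varepsilon_{k+1}^{-1/2}-\varepsilon_k^{-1/2}\ge\frac{\varepsilon_k-\varepsilon_{k+1}}{2\varepsilon_k^{3/2}}\ge\frac1{102B}.$$

Otherwise the left-hand side is at least $(\sqrt2-1)\varepsilon_0^{-1/2}\ge1/B$. Summation proves the energy estimate. The statements on $u^{(k)}$ and on accumulation points follow from Proposition 1(i) and the continuity of $J$.

Finally, Proposition 1(iii), (14) and the Cauchy–Schwarz inequality give

$$\sum_{l=k}^{2k-1}\|g^{(l+1)}-g^{(l)}\|_\Gamma\le(2hk\,\varepsilon_k)^{1/2}\le102\sqrt2\,B\,(h/k)^{1/2}.$$

Summing this inequality for $k,2k,4k,\dots$ proves the last assertion. ∎

*Remark 1* (a) For the two subdomains of [7] and $\mathbf p^{(0)}=\mathbf 0$, we have $\Lambda\le\alpha+\mathrm{TV}(f)$ by (5). Hence

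$$\|u^{(k)}-u^*\|\le C\,\frac{h\|f\|+\alpha+\mathrm{TV}(f)}{hk}$$

with an absolute constant $C$.

(b) With pixelwise noise of fixed variance, $\Lambda$ is not bounded uniformly in $h$. It does, however, grow more slowly than $\mathrm{TV}(f)$, which is of order $h^{-1}$. In the setting of (a), let $f$ be $f_0$ plus independent centered Gaussian variables of variance $\sigma^2$. The noise part of $F_i$ is a random walk with final variance $2\sigma^2h$. Doob's inequality then gives $\mathbb E\Lambda\le\alpha+\mathrm{TV}(f_0)+6\sigma h^{-1/2}$.

(c) The proof uses the componentwise constraint, the dimension two and the pointwise data term. We make no claim for the isotropic model, for three-dimensional data or for deconvolution.

### 3.1 A Parallel Version and its Convergence

For $D=2$ and $\tau=1/2$ the next scheme is Algorithm 2 of [7]. Both $\tau=1/D$ and $\tau=1/2$ are admissible for any number of subdomains.

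**Algorithm 2**

- Initialize: $\mathbf p^{(0)}\in K$ and $\tau\in(0,\frac12]$.
- Iterate: For $k=0,1,\dots$ choose in parallel
$$\mathbf d_s\in\arg\min\{J(\mathbf p^{(k)}+\mathbf w):\mathbf w\in V_s,\ \mathbf p^{(k)}+\mathbf w\in K\},\qquad s=1,\dots,D,$$
and set $\mathbf p^{(k+1)}=\mathbf p^{(k)}+\tau\sum_s\mathbf d_s$.

**Theorem 2** *The assertions of Theorem 1 hold for Algorithm 2, with the constants $102$ and $500$ replaced by $32/\tau$ and $160/\tau$.*

*Proof* Each quantity constrained in $\mathcal A$ is an affine function of the unknowns of a single subdomain. Its new value is therefore a convex combination of its values at $\mathbf p^{(k)}$ and at one field $\mathbf p^{(k)}+\mathbf d_s$. By Proposition 2, all iterates lie in $\mathcal A$.

Let $\mathbf d=\sum_s\mathbf d_s$ and $\rho=-\langle u^{(k)},\operatorname{div}\mathbf d\rangle$. Local optimality means that

$$\langle u^{(k)}+\operatorname{div}\mathbf d_s,\ \operatorname{div}(\mathbf q_s-\mathbf p^{(k)}_s-\mathbf d_s)\rangle\ge0\qquad\text{for all }\mathbf q\in K. \tag{15}$$

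The choice $\mathbf q=\mathbf p^{(k)}$ gives $\rho\ge|\mathbf d|_*^2$. By Proposition 1(ii),

$$\varepsilon_k-\varepsilon_{k+1}\ge\tau\rho-\tfrac32\tau^2|\mathbf d|_*^2\ge\tfrac14\tau\rho .$$

In particular, (14) holds again.

Now choose $\mathbf p^*$ for $\mathbf p^{(k)}$ according to (13). Insert $\mathbf q=\mathbf p^*$ in (15), sum over $s$, and use Proposition 1(i). This gives

$$\varepsilon_k\le\rho+|\mathbf d|_*\,|\mathbf p^{(k)}-\mathbf p^*|_*\le\rho+\big(\rho B\varepsilon_k^{1/2}\big)^{1/2}.$$

One of the last two terms is at least $\varepsilon_k/2$. Since $B\ge6\varepsilon_k^{1/2}$, both cases imply $\rho\ge\varepsilon_k^{3/2}/(4B)$. Hence $\varepsilon_{k+1}^{-1/2}-\varepsilon_k^{-1/2}\ge\tau/(32B)$ whenever $\varepsilon_{k+1}>0$. We conclude as in Theorem 1. ∎

## 4 An Accelerated Version and its Implementation

Lee, Park and Park [9] apply FISTA [1] to the interface functional $E$. We use two known facts.

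First, by [9, Lemma 3.3], the partial minimum $x\mapsto\min_y\{\frac12\|Ax+A'y+c\|^2+G(y)\}$, with $G$ the indicator function of a compact convex set, has a gradient with Lipschitz constant $\|A\|^2$. Every pixel has at most four edges, so $\|\operatorname{div}\mathbf v\|^2\le8h^{-1}\|\mathbf v_\Gamma\|_\Gamma^2$ for fields supported on $\Gamma$. Thus $E$ is convex, and $\nabla E$ has Lipschitz constant $8/h$ in $\|\cdot\|_\Gamma$. On an edge from $x$ to $y$ the gradient equals $u(x)-u(y)$, where $u$ is the image of a minimizer defining $E(g)$. It is computed by one independent solve in each subdomain.

Second, by [1, Theorem 4.4], $n$ steps of FISTA with step size $1/L$, applied to a convex function with $L$-Lipschitz gradient on a closed convex set, leave an error of at most $2Ld_0^2/(n+1)^2$. Here $d_0$ is the distance from the starting point to any minimizer.

Extrapolation need not preserve the maximum principle. We therefore impose it as a constraint, and we restart the iteration.

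**Algorithm 3**

- Initialize: $\mathbf p^{(0)}\in K$ and $\hat g_0=\mathbf p^{(0)}_\Gamma$.
- Iterate: For $r=0,1,\dots$ set $x_0=y_0=\hat g_r$ and $t_0=1$. For $l=0,\dots,2^r-1$ compute
$$x_{l+1}=\Pi_{\mathcal G}\Big(y_l-\frac h8\nabla E(y_l)\Big),\qquad t_{l+1}=\frac{1+\sqrt{1+4t_l^2}}2,\qquad y_{l+1}=x_{l+1}+\frac{t_l-1}{t_{l+1}}(x_{l+1}-x_l).$$
Then set $\hat g_{r+1}=x_{2^r}$.

The intervals $I_j$ are computed once, from partial sums of the data. The projection $\Pi_{\mathcal G}$ splits into one problem per interface line, with bounds on the unknowns and on their consecutive differences. It requires no subdomain solve.

We write $g^{(k)}$ for the iterate after a total of $k$ inner steps. For $k\ge1$ we write $\mathbf p^{(k)}$ for a minimizer defining $E(g^{(k)})$.

**Theorem 3** *For every $\mathbf p^{(0)}\in K$ and $k=2^r-1$, $r\ge1$, the iterates of Algorithm 3 satisfy*

$$\frac12\|u^{(k)}-u^*\|^2\le J(\mathbf p^{(k)})-J^*\le\frac{(64\,B)^2}{(k+1)^4}.$$

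*Proof* Let $e_r=E(\hat g_r)-J^*$. By Proposition 3, $\hat g_r^{\,*}$ belongs to $\mathcal G$, and so it minimizes $E$ over $\mathcal G$. The FISTA estimate and (12) give

$$e_{r+1}\le\frac{16}{h\,4^r}\|\hat g_r-\hat g_r^{\,*}\|_\Gamma^2\le\frac{4B}{4^r}\,e_r^{1/2}.$$

The numbers $\xi_r=4^re_r^{1/2}$ therefore satisfy $\xi_{r+1}^2\le64B\,\xi_r$. Since $\xi_0\le B$, induction gives $\xi_r\le64B$. As $\hat g_r=g^{(k)}$ and $2^r=k+1$, this is the energy estimate. Proposition 1(i) completes the proof. ∎

## 5 Worst-Case Examples

Let $N$ be a power of two, and split $\Omega$ into its left and right halves. Put $W=2hk$ for Algorithms 1 and 2, and $W=hk^2$ for Algorithm 3.

**Theorem 4** *Let $1\le W<N^2/128$. For each of the three algorithms the following holds.*

(i) *There are $f$ and $\mathbf p^{(0)}\in K$ with $\|f\|_\infty\le4\alpha$, $\mathrm{TV}(f)\le10\alpha$, $\Lambda\le11\alpha$ and $\varepsilon_0\le\alpha^2$ such that $\varepsilon_k\ge2^{-23}\alpha^2/W^2$.*

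(ii) *There are $f$ and $\mathbf p^{(0)}\in K$ with $\|f\|_\infty\le4\alpha$ and $\varepsilon_0\le\alpha^2$ such that $\varepsilon_k\ge2^{-14}\alpha^2/W$.*

*Proof* Let $\ell$ be the largest power of two with $\ell^2W<1/128$. Then $h\le\ell\le1/4$ and $\ell^2\ge1/(512W)$. Let $\kappa=\ell$ in case (i) and $\kappa=1$ in case (ii).

*The data.* On $[0,1]$ define

$$P(y)=\alpha\min\{4y,1,4(1-y)\},\qquad T(x)=\alpha\min\{x,1-x\}.$$

Divide $(\frac14,\frac34)$ into $1/(2\ell)$ intervals of length $\ell$. Let $\chi$ equal $+1$ and $-1$ alternately on these intervals, and $0$ elsewhere. Then $S(y)=\int_0^y\chi$ takes values in $[0,\ell]$ and vanishes outside $(\frac14,\frac34)$.

Identify pixel $(i,j)$ with the square $((i-1)h,ih)\times((j-1)h,jh)$. Evaluate the following fields at the midpoints of the pixel sides, where a dot denotes the derivative:

$$\mathbf p^*=\big(\kappa T(x)\chi(y),\ P(y)\big),\qquad\mathbf p^{(0)}=\big(0,\ (1-\kappa\ell)P(y)+\kappa\dot T(x)S(y)\big).$$

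Both belong to $K$. Put $f=-\operatorname{div}\mathbf p^*=-\kappa\dot T\chi-\dot P$. Then $\|f\|_\infty\le4\alpha$, $J^*=0$, $g^{(0)}=0$ and $u^{(0)}=-\kappa\ell\dot P$. Hence

$$\varepsilon_0=4\alpha^2\kappa^2\ell^2\le\alpha^2 .$$

The total variations of $\chi$ and $\dot P$ are $1/\ell$ and $8\alpha$. In case (i), the vertical differences therefore contribute at most $9\alpha$ to $\mathrm{TV}(f)$, and the horizontal ones at most $\alpha$. The initial values $Y_a$ enlarge $\sum_j|I_j|$ by at most $8h\kappa\ell\alpha\le\alpha$. Thus $\Lambda\le11\alpha$.

*A small energy requires a large flux.* We claim that, for $\mathbf p\in K$,

$$\|\mathbf p_\Gamma\|_\Gamma^2<\frac{\kappa^2\alpha^2}{32}\quad\Longrightarrow\quad J(\mathbf p)>\frac{\kappa^2\alpha^2\ell^2}{32}. \tag{16}$$

Let $\mathbf v=\mathbf p-\mathbf p^*$, so that $u=u(\mathbf p)=\operatorname{div}\mathbf v$. Since $u$ has mean zero, $|h^2\sum_Au|\le\frac12\|u\|$ for every set $A$ of pixels.

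On a horizontal grid line at a height in $[\frac14,\frac34]$ we have $P=\alpha$, and hence $v^2\le0$. Summing $u$ below this line gives $h\sum_iv^2_{i,j}\ge-\frac12\|u\|$. The sum over the left half of the line therefore lies in $[-\frac12\|u\|,0]$.

Let $R$ consist of the rows in one of the intervals of length $\ell$. Summing $u$ over the left half of these rows, we obtain

$$\Big|h\sum_{j\in R}v^1_{N/2,j}\Big|\le\|u\| .$$

The corresponding sum for $\mathbf p^*$ has modulus $\kappa\alpha\ell/2$. If $\|u\|\le\kappa\alpha\ell/4$, the Cauchy–Schwarz inequality thus gives $h\sum_{j\in R}|p^1_{N/2,j}|^2\ge\kappa^2\alpha^2\ell/16$. Summation over the $1/(2\ell)$ intervals proves (16).

*The flux changes slowly.* For Algorithms 1 and 2, (14) and Proposition 1(iii) give $\sum_l\|g^{(l+1)}-g^{(l)}\|^2_\Gamma\le2h\varepsilon_0$. Hence $\|g^{(k)}\|_\Gamma^2\le W\varepsilon_0$.

For Algorithm 3, the proximal gradient inequality [1, Lemma 2.3] reads

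$$E(x_{l+1})+\frac4h\|x_{l+1}-x_l\|_\Gamma^2\le E(x_l)+\frac4h\|y_l-x_l\|_\Gamma^2 .$$

We have $\|y_l-x_l\|_\Gamma\le\|x_l-x_{l-1}\|_\Gamma$ for $l\ge1$, and $y_0=x_0$ at each restart. Every step therefore has squared length at most $h\varepsilon_0/4$. Again $\|g^{(k)}\|_\Gamma^2\le W\varepsilon_0$.

In all cases

$$\|g^{(k)}\|^2_\Gamma\le4W\alpha^2\kappa^2\ell^2<\frac{\kappa^2\alpha^2}{32}.$$

Now (16) and $\ell^2\ge1/(512W)$ give both assertions. ∎

In (i) we have $B\le C\alpha/h$ with an absolute constant $C$. Thus, in the stated range and for fixed $\tau$, Theorems 1–3 give the exact worst-case order in $h$ and $k$. By (ii), the improvement over the orders $1/(hk)$ and $1/(hk^2)$ cannot hold under a bound on $\|f\|_\infty$ and $\varepsilon_0$ alone. We do not claim that the numerical constants or the dependence on the number of subdomains are optimal.
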